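# Detecting potential wells below the localization noise from ensembles of short single particle trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy trajectories are needed to tell a diffusion with a drift from free Brownian motion. The model is a stationary diffusion with periodic drift in dimension $d$, sampled at a fixed time step with Gaussian localization error. The constant diffusion coefficient and the noise level are known. The data are $N$ independent trajectories with a fixed number of points, and the drift lies in a Sobolev ball of order $s>4+d/2$. For gradient drifts, the smallest $L^2$ size that can be detected uniformly is of order $N^{-s/(4s+4)}$, and two points per trajectory suffice. For general drifts and $d\ge2$, it is of order $N^{-s/(4s+8)}$ with three or more points, but with two points it decays more slowly than every power of $N$. The last bound comes from arrays of shallow potential wells combined with incompressible eddies. Their pairs of consecutive points match Brownian motion to any prescribed order in the spacing of the wells. A third point reveals them.

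## 1 Introduction

Large ensembles of short single particle trajectories are used to map the drift and the diffusion of membrane proteins, and to locate potential wells [2]. Each recorded position carries a localization error of size $\sigma$. For free diffusion, this error is removed using the covariance of successive steps [3]. Hoze and Holcman [1] treated a space-dependent drift. They expanded the first two conditional moments of a step for small $\sigma$, and argued that the wells seen in drift maps are not produced by the noise. Their estimators of the drift, including their likelihood, are built from pairs of consecutive points. Frishman and Ronceray [4] later obtained noise-robust force estimators, limited by the blurring of spatial structure. Local statistical tests for a force were developed in [5].

Structures smaller than $\sigma$ lie outside such expansions. The noise multiplies a Fourier mode of wavenumber $\kappa$ by $e^{-\sigma^2\kappa^2/2}$. In density deconvolution over Sobolev balls, this forces logarithmic rates for estimation [6] and for testing [7]. A drift, however, also acts nonlinearly. Fine wells slow down diffusion [8], shear flows accelerate it [9], and compressible flows can do either [10]. The offset of the mean square displacement and the fourth cumulant carry further information on unresolved wells [11, 12]. These computations leave open whether contributions of different signs and scales can cancel, so that a drift escapes every test. To our knowledge, no sharp detection rate was available for the model of [1].

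We answer this question for stationary trajectories, a periodic drift, a fixed time step, and known diffusion coefficient and noise level. For $N$ independent trajectories and drifts in a Sobolev ball of order $s>4+d/2$, the detection threshold in $L^2$ is as follows.

| Drift | Two points per trajectory | Any fixed number $k\ge3$ of points |
|---|---|---|
| Gradient, $d\ge1$ | $\asymp N^{-s/(4s+4)}$ | $\asymp N^{-s/(4s+4)}$ |
| General, $d\ge2$ | $\ge c_\gamma N^{-\gamma}$ for every $\gamma>0$ | $\asymp N^{-s/(4s+8)}$ |

The lower bounds hold for all tests. Thus no processing of independent pairs, whichever moments it uses, detects a general drift at a polynomial rate. One more point gives a polynomial rate, and further points do not change the exponent.

Section 2 derives a formula for the generating function of the steps. Section 3 constructs the tests and Section 4 proves their optimality. Section 5 constructs the wells that are hidden from pairs. Two perturbation estimates are proved in the appendices.

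## 2 Moments of the observed process

### 2.1 Stochastic model

We choose the unit of time so that the diffusion coefficient is 1. The particle follows
$$dX_t=a(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\mathbb R^d,$$
where $a$ is $C^2$ and $2\pi$-periodic in each coordinate. Modulo $2\pi$, the point $X_0$ is drawn from the invariant density $\rho$. A trajectory of $k\ge2$ points is
$$Y_n=X_{n\Delta}+\sigma\eta_n,\qquad n=0,\dots,k-1,$$
where the $\eta_n$ are standard Gaussian vectors, independent of each other and of $X$. We record $Y_0$ modulo $2\pi$ and the steps $\xi_n=Y_n-Y_{n-1}\in\mathbb R^d$. The parameters $\Delta,\sigma>0$ are fixed and known.

Integrals over the torus are normalized, $\langle f,g\rangle=\int f\cdot g$ is bilinear, and $\|\cdot\|$ is the $L^2$ norm. We write $P_t$ for the transition semigroup, and
$$a=\sum_{G\in\mathbb Z^d}\hat a_Ge^{iG\cdot x},\qquad \|a\|_\nu^2=\sum_G(1+|G|^2)^\nu|\hat a_G|^2 .$$
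We split $\hat a_G=g_G+h_G$, with $g_G$ parallel to $G$, $h_G$ orthogonal to $G$, and $g_0=0$. These are the gradient part and the incompressible part of the drift. If $\Pi$ is the orthogonal projection on periodic gradients, stationarity reads
$$\nabla\rho=\Pi(\rho a).\tag{1}$$

Fix $R>0$ and $s>4+d/2$. Let $\mathcal F=\{a:\|a\|_s\le R\}$, and let $\mathcal F_\nabla$ be the set of its elements of the form $-\nabla U$ with $U$ periodic. A test *detects* a set of drifts if its false alarm probability at $a=0$ and its largest miss probability on that set add up to at most $1/2$. The threshold $r_k(N,\mathcal F)$ is the infimum of the $r$ for which some test based on $N$ independent trajectories detects $\{a\in\mathcal F:\|a\|\ge r\}$. We define $r_k(N,\mathcal F_\nabla)$ in the same way.

Constants $c,C>0$ may depend on $d,k,\Delta,\sigma,s,R$, but not on $N$ or on the drift. We use two standard facts.

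**(T1)** Suppose that a vector statistic of one trajectory has mean zero for $a=0$ and uniformly bounded variance. By Chebyshev's inequality, thresholding its empirical mean detects all drifts for which its mean has norm at least $CN^{-1/2}$.

**(T2)** If the laws of the data under $0$ and under $a$ are at total variation distance less than $1/2$, no test detects $a$.

### 2.2 Generating function of the steps

We compute, for $p=(p_1,\dots,p_{k-1})\in\mathbb C^{d(k-1)}$,
$$m(p)=\frac{E\,e^{p\cdot\xi}}{E_0\,e^{p\cdot\xi}}
=E\exp\sum_n\big[p_n\cdot(X_{n\Delta}-X_{(n-1)\Delta})-\Delta\,p_n\cdot p_n\big],$$
where $E_0$ refers to $a=0$. The noise cancels in this ratio.

Put $p(t)=p_n$ for $(n-1)\Delta<t\le n\Delta$, and $t_*=(k-1)\Delta$. On periodic functions, define
$$S(t,t')f(x)=E\Big[e^{\int_t^{t'}(p\cdot dX-p\cdot p\,dr)}f(X_{t'})\,\Big|\,X_t=x\Big].$$
Then $\partial_{t'}S=SL_{p(t')}$ and $\partial_tS=-L_{p(t)}S$, where
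$$L_z=\nabla^2+2z\cdot\nabla+a\cdot(\nabla+z).$$
We have $L_z1=z\cdot a$. By (1), the transpose of $L_z$ sends $\rho$ to $z\cdot j$, where
$$j=\rho a-2\nabla\rho=(I-2\Pi)(\rho a).$$
The field $j/\rho$ is Nelson's backward drift [13]; see [14] for its role in particle tracking.

Start from $m=\langle\rho,S(0,t_*)1\rangle$. Differentiate and integrate in the final time, and then in the initial time. With $J=\int\rho a$, this gives
$$m(p)=1+J\cdot\int_0^{t_*}p\,dt+\iint_{0<t<t'<t_*}\big\langle p(t)\cdot j,\;S(t,t')[p(t')\cdot a]\big\rangle\,dt\,dt'.\tag{2}$$
The quadratic part in $p$ is a Kubo-type formula, as in [15, 16]. If $a(-x)=-a(x)$, then $J=0$ and $m$ is even.

### 2.3 Expansion for a small drift

Let $S_0$ be the propagator for $a=0$. Replacing $S$ by $S_0$ and $j$ by $(I-2\Pi)a$, the double integral in (2) becomes
$$Q(p)=\sum_G\iint_{t<t'}\big(p(t)\cdot\overline{h_G-g_G}\big)\big(p(t')\cdot\hat a_G\big)\,
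e^{-|G|^2(t'-t)+2iG\cdot\int_t^{t'}p}\,dt\,dt'.\tag{3}$$
The following estimate is proved in Appendix A.

**Lemma 1.** *There is $c_0>0$, depending only on $d,k,\Delta$, with the following property. Let $a$ have period $2\pi/\kappa$ for an integer $\kappa\ge1$. If $|p|\le\kappa/4$ and $(1+|p|)\|a\|_\infty\le c_0$, then*
$$\Big|m(p)-1-J\cdot\!\int p-Q(p)\Big|\le C(1+|p|)^3\|a\|_\infty\|a\|^2 .$$
*Moreover, $\|\rho-1\|\le2\|a\|$ and $\|(P_t-e^{t\nabla^2})a\|\le C\|a\|_\infty\|a\|$ for $t\le\Delta$.*

## 3 Detecting the drift from moments

### 3.1 Potential wells and the second moment

We first take $a=-\nabla U$ with $\max U-\min U\le B$. Then $\rho\propto e^{-U}$ and $j=-\rho a$. Applying $\nabla_{p_1}^2$ to (2) at $p=0$ gives
$$M_2:=E|\xi_1|^2-2d(\Delta+\sigma^2)=-2\int_0^\Delta(\Delta-t)\langle\rho a,P_ta\rangle\,dt .$$
The generator $L_0$ is self-adjoint and nonpositive in $L^2(\rho)$. Since $\int_0^\Delta(\Delta-t)e^{-\lambda t}dt\ge c/(1+\lambda)$ for $\lambda\ge0$, the spectral theorem yields
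$$-M_2\ge c\sum_i\langle\rho a_i,(1-L_0)^{-1}a_i\rangle
=c\sum_i\sup_f\frac{\langle\partial_i\rho,f\rangle^2}{\int\rho\,(f^2+|\nabla f|^2)}
\ge\frac{c\,\|\rho-1\|^2}{2\max\rho}.$$
Because $e^{-B}\le\rho\le e^B$, we have $\|U-\int U\|\le\|\log\rho\|\le e^B\|\rho-1\|$. Hence
$$-M_2\ge c\,e^{-3B}\,\big\|U-\textstyle\int U\big\|^2.\tag{4}$$

The variance of $|\xi_1|^2$ is bounded independently of $U$. Indeed, reversibility gives $X_0-X_\Delta=\int_0^\Delta a(X_t)dt+\sqrt2W'_\Delta$ for a Brownian motion $W'$. Thus $X_\Delta-X_0=(W_\Delta-W_\Delta')/\sqrt2$, which is the decomposition of Lyons and Zheng [17].

Finally, $\|a\|_{-1}\le\|U-\int U\|$, and Hölder's inequality gives
$$\|a\|\le\|a\|_{-\nu}^{s/(s+\nu)}\,\|a\|_s^{\nu/(s+\nu)},\qquad\nu>0.\tag{5}$$
Using (T1), we obtain the following.

**Proposition 1.** *Among potentials with $\max U-\min U\le B$, the second moment of one step detects all those with $\|U-\int U\|\ge C_BN^{-1/4}$. No bound on the derivatives of $U$ is needed. In particular, $r_k(N,\mathcal F_\nabla)\le CN^{-s/(4s+4)}$ for $k\ge2$.*

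### 3.2 Large scales and the first moment

For a general drift, we control finitely many Fourier modes by the first moment. Let
$$\mu(x)=E[X_\Delta-X_0\mid X_0=x]=\int_0^\Delta P_ta(x)\,dt .$$
Gaussian integration shows that the Fourier coefficients of $\rho\mu$ are
$$b_G=e^{\sigma^2|G|^2/2}\,E\big[e^{-iG\cdot Y_0}(\xi_1-i\sigma^2G)\big].$$
The term $i\sigma^2G$ removes the apparent drift that the noise creates in a nonuniform density. By Lemma 1, for small $\|a\|_\infty$,
$$b_G=\hat a_G\int_0^\Delta e^{-|G|^2t}dt+O(\|a\|_\infty\|a\|).\tag{6}$$

The $b_G$ all vanish only if $a=0$. Indeed, applying $L_0$ to $\mu=0$ gives $P_\Delta a=a$. The kernel of $P_\Delta$ is positive, so each component of $a$ is constant by the maximum principle. Then $\mu=\Delta\cdot a$, and $a=0$.

The $b_G$ are also continuous on $\mathcal F$ for uniform convergence. If $a_n\to a$ uniformly, Gronwall's lemma gives uniform convergence of the paths on bounded time intervals. Every weak limit of the invariant measures is then invariant for $a$, and so has density $\rho$.

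Since $\mathcal F$ is compact for uniform convergence, for each $\delta>0$ there are $K_\delta$ and $c_\delta>0$ such that
$$\sum_{|G|\le K_\delta}|b_G|\ge c_\delta\qquad\text{for all }a\in\mathcal F\text{ with }\|a\|_{-2}\ge\delta.\tag{7}$$

### 3.3 Small scales and three consecutive points

We now combine two moments so that wells and eddies contribute with the same sign. With $v=2(\Delta+\sigma^2)$, set
$$M_4=(\nabla_{p_1}^2)^2m(0)=E\big[|\xi_1|^4-2(d+2)v|\xi_1|^2+d(d+2)v^2\big],$$
$$M_{11}=\nabla_{p_1}\!\cdot\nabla_{p_2}m(0)=E[\xi_1\cdot\xi_2]+d\sigma^2 .$$
We differentiate (3), using
$$(\nabla_z^2)^2\big[(u\cdot z)(w\cdot z)(G\cdot z)^2\big]=8\big[(u\cdot w)|G|^2+2(u\cdot G)(w\cdot G)\big].$$
Lemma 1 with $\kappa=1$ and Cauchy's estimates control the remainder. For small $\|a\|_\infty$, up to errors $O(\|a\|_\infty\|a\|^2)$,
$$M_4=16\sum_G\big(3|g_G|^2-|h_G|^2\big)|G|^2\int_0^\Delta(\Delta-t)t^2e^{-|G|^2t}dt,$$
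$$M_{11}=\sum_G\big(|h_G|^2-|g_G|^2\big)\Big(\int_0^\Delta e^{-|G|^2t}dt\Big)^2 .$$
As $|G|\to\infty$, the two weights are equivalent to $32\Delta|G|^{-4}$ and $|G|^{-4}$. In the combination
$$\Theta=\frac{M_4}{32\Delta}+2M_{11},$$
the coefficients of $|g_G|^2$ and of $|h_G|^2$ are therefore both equivalent to $|G|^{-4}$. Choose $K_0$ so that both exceed $\frac12(1+|G|^2)^{-2}$ for $|G|>K_0$. Using (6) for the other modes, we get
$$\tfrac12\|a\|_{-2}^2\le\Theta+C\sum_{|G|\le K_0}|b_G|^2+C\|a\|_\infty\|a\|^2.\tag{8}$$

Pick $d/2<s_0<s-4$. On $\mathcal F$, Sobolev embedding and interpolation give
$$\|a\|_\infty\le C\|a\|_{-2}^{(s-s_0)/(s+2)},\qquad
\|a\|_\infty\|a\|^2\le C\|a\|_{-2}^{(3s-s_0)/(s+2)} .$$
The last exponent exceeds 2. So there is $\delta>0$ such that, when $\|a\|_{-2}\le\delta$, inequality (8) applies and its last term can be absorbed on the left. When $\|a\|_{-2}\ge\delta$, we use (7). Each $b_G$ is bounded on $\mathcal F$, so for some $K$,
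$$\|a\|_{-2}^2\le C\Big(|\Theta|+\sum_{|G|\le K}|b_G|\Big)\qquad\text{for all }a\in\mathcal F.$$

The quantities $\Theta$ and $b_G$ are means of statistics of three consecutive points. They vanish for $a=0$, and the variances are bounded because $a$ is bounded. By (T1) and (5), we reach the following conclusion.

**Proposition 2.** *For $k\ge3$, a test based on $\Theta$ and finitely many $b_G$ detects all $a\in\mathcal F$ with $\|a\|_{-2}\ge CN^{-1/4}$. Hence $r_k(N,\mathcal F)\le CN^{-s/(4s+8)}$.*

## 4 Lower bounds for arbitrary tests

### 4.1 From the generating function to the law of the data

Let $a$ have period $2\pi/\kappa$, with $\kappa$ a large integer. We first show that $Y_0$ carries almost no information.

The average $\bar\eta$ of the $\eta_n$ is independent of $X$ and of the differences $\eta_n-\bar\eta$. Write $Y_0=V+\sigma\bar\eta$, so that $\bar\eta$ is independent of $(V,\xi)$. The law of $(V,\xi)$ is invariant when $V$ is shifted by an element of $\frac{2\pi}\kappa\mathbb Z^d$. Given $\xi$, the Fourier coefficients of the law of $Y_0$ thus vanish outside $\kappa\mathbb Z^d$ and are bounded by $e^{-\sigma^2|G|^2/2k}$. Consequently,
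$$\mathrm{TV}\big(\mathrm{Law}(Y_0,\xi),\ \text{uniform}\otimes\mathrm{Law}(\xi)\big)\le Ce^{-c\kappa^2}.\tag{9}$$
For $a=0$ the two laws coincide.

We next compare the laws of $\xi$, by the Hermite expansion used in moment-matching lower bounds [19]. Assume $\|a\|_\infty\le c_0$. For $a=0$, the vector $\xi$ is Gaussian with covariance $\Sigma=2\Delta I+\Sigma_\sigma$. The contribution $\Sigma_\sigma$ of the noise is positive definite.

By Girsanov's theorem and Lemma 1, the likelihood ratio $Z$ of the hidden path satisfies $E_0Z^2\le C$. The likelihood ratio of $\xi$ is its conditional expectation, so it is square integrable too. The function $m$ generates its Hermite coefficients. Parseval's identity, in Bargmann's form [18], gives the $\chi^2$ divergence of the two laws of $\xi$:
$$\chi^2=\frac{\det\Sigma}{\pi^{d(k-1)}}\int_{\mathbb C^{d(k-1)}}|m(p)-1|^2\,e^{-\bar p\cdot\Sigma p}\,dp .$$
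The Cauchy–Schwarz inequality gives $|m(p)|^2\le E_0Z^2\,e^{2\Delta|p|^2}$, so the integrand is at most $Ce^{-c|p|^2}$. Splitting the integral at $|p|=\kappa/4$, we obtain
$$|m(p)-1|\le\delta(1+|p|)^4\ \text{ for }|p|\le\kappa/4
\quad\Longrightarrow\quad\chi^2\le C\delta^2+Ce^{-c\kappa^2}.\tag{10}$$

### 4.2 Two extremal drifts

We take $a(x)=c_1\kappa^{-s}A(\kappa x)$, where $A$ is an odd trigonometric polynomial and $c_1$ is small enough that $a\in\mathcal F$. Then $J=0$. For large $\kappa$, Lemma 1 applies on the whole ball $|p|\le\kappa/4$, with remainder at most $C\kappa^{-3s}(1+|p|)^3$.

For the gradient field $A=-e_1\sin x_1$, the exponential in (3) has modulus at most $e^{-\kappa^2(t'-t)/2}$. Hence $|Q|\le C\kappa^{-2s-2}|p|^2$.

For $d\ge2$, take
$$A=-(\sin x_1+\sin x_2)(e_1+e_2).$$
This is the sum of the array of wells $\nabla(\cos x_1+\cos x_2)$ and the eddies $-(e_1\sin x_2+e_2\sin x_1)$. With superscripts for coordinates, (3) becomes
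$$Q=\frac{c_1^2}{2\kappa^{2s}}\iint_{t<t'}(p^2-p^1)(t)\,(p^1+p^2)(t')\,e^{-\kappa^2(t'-t)}
\Big[\cos\Big(2\kappa\!\int_t^{t'}\!p^1\Big)-\cos\Big(2\kappa\!\int_t^{t'}\!p^2\Big)\Big]dt\,dt'.$$
Since $|\cos w-1|\le\frac12|w|^2e^{|w|}$, the bracket is at most $4\kappa^2|p|^2(t'-t)^2e^{\kappa^2(t'-t)/2}$ in modulus. Hence $|Q|\le C\kappa^{-2s-4}|p|^4$.

As $s>4$, we can apply (10) with $\delta=C\kappa^{-2s-2\nu}$, where $\nu=1$ in the first example and $\nu=2$ in the second. By (9), the total variation distance for $N$ trajectories is at most
$$CNe^{-c\kappa^2}+\tfrac12\sqrt{(1+\chi^2)^N-1}.$$
It is less than $1/2$ for $\kappa=\lceil C'N^{1/(4s+4\nu)}\rceil$ with $C'$ large. Since $\|a\|\ge c\kappa^{-s}$, (T2) gives lower bounds that match Propositions 1 and 2.

**Theorem 1.** *In the model of Section 2.1, with $s>4+d/2$ and $k$ fixed,*
$$r_k(N,\mathcal F_\nabla)\asymp N^{-s/(4s+4)}\qquad(d\ge1,\ k\ge2),$$
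$$r_k(N,\mathcal F)\asymp N^{-s/(4s+8)}\qquad(d\ge2,\ k\ge3).$$

## 5 Potential wells hidden from pairs of points

We now take $k=2$ and match the law of a step to arbitrarily high order. It suffices to work in dimension two, since additional coordinates can be left free. Fix an integer $\ell\ge2$. Constants in this section may depend on $\ell$, but not on the parameters $\epsilon$ and $\kappa$ below.

### 5.1 Response of an array of wells and eddies

Let $\mathcal G\subset\mathbb Z^2\setminus\{0\}$ be finite, with no two opposite vectors. Write $G^\perp$ for $G$ rotated by a right angle. For nonnegative weights $w=(\alpha_G,\beta_G)_{G\in\mathcal G}$ in a fixed bounded set, define
$$a(x)=\epsilon\kappa A(\kappa x),\qquad
A(x)=-\sum_{G\in\mathcal G}\big(\sqrt{\alpha_G}\,G+\sqrt{\beta_G}\,G^\perp\big)\frac{\sin G\cdot x}{|G|}.$$
The gradient part of $a$ is $-\nabla U$, with
$$U(x)=-\epsilon\sum_{G\in\mathcal G}\sqrt{\alpha_G}\,\frac{\cos\kappa G\cdot x}{|G|}.\tag{11}$$

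The rescaled process $\kappa X_{t/\kappa^2}$ has drift $\epsilon A$. Thus $m(p)=m_T(p/\kappa)$, where $m_T$ is the generating function for the drift $\epsilon A$ and the time step $T=\kappa^2\Delta$. For this drift, (3) reads
$$Q_T(z)=\frac{\epsilon^2}2\sum_{G\in\mathcal G}\frac{\beta_G(G^\perp\cdot z)^2-\alpha_G(G\cdot z)^2}{|G|^2}\int_0^T(T-t)e^{-|G|^2t}\cos(2tG\cdot z)\,dt .$$
For $|z|\le1/4$, the integral is $T|G|^2/(|G|^4+4(G\cdot z)^2)+O(1)$. So $Q_T=\frac12\epsilon^2(TF_w+O(1))$, where
$$F_w=\sum_{G\in\mathcal G}\big(\alpha_G\,\phi_{G/|G|^2}+\beta_G\,\psi_{G/|G|^2}\big),$$
$$\phi_\omega(z)=-\frac{(\omega\cdot z)^2}{1+4(\omega\cdot z)^2},\qquad
\psi_\omega(z)=\frac{(\omega^\perp\cdot z)^2}{1+4(\omega\cdot z)^2}.$$

Lemma 1 is not uniform in $T$. Appendix B shows that the expansion becomes uniform after taking a logarithm.

**Lemma 2.** *For small $\epsilon>0$ and $T\ge1$, the function $m_T$ has a holomorphic logarithm on $|z|\le1/4$ that vanishes at $0$. Uniformly in $z$ and $w$,*
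$$\frac{2}{T\epsilon^2}\log m_T(z)=F_w(z)+O(\epsilon+1/T).$$

### 5.2 Balancing wells against eddies

We show that nonnegative weights can produce any Taylor polynomial for $F_w$. Let $E$ be the space of real even polynomials in $z$ of degree at most $2\ell$ without constant term. Let $[f]$ denote the Taylor polynomial of $f$ of degree $2\ell$.

The key identity is, with $e_\theta=(\cos\theta,\sin\theta)$,
$$\int_0^{2\pi}\!\!\int_0^1[\phi_{re_\theta}]\,\frac{dr}{r^2}\,d\theta+\int_0^{2\pi}[\psi_{e_\theta}]\,d\theta=0.\tag{12}$$
Indeed, for real $z$, its term of degree $2n+2$ is
$$(-4)^n|z|^{2n+2}\int_0^{2\pi}\Big(\cos^{2n}\theta\,\sin^2\theta-\frac{\cos^{2n+2}\theta}{2n+1}\Big)d\theta,$$
which vanishes by an integration by parts. So wells spread over a range of scales are cancelled, at every degree, by eddies of a single scale.

Let $\Lambda$ be a linear form on $E$ that is nonnegative on $[\phi_\omega]$ and $[\psi_\omega]$ for all $\omega\in\mathbb Q^2\setminus\{0\}$. By continuity, the same holds for all real $\omega$. Then (12) forces $\Lambda[\phi_\omega]=0$ for $|\omega|\le1$. Separating the homogeneous parts in $\omega$, we find that $\Lambda$ annihilates $(\omega\cdot z)^{2n}$ for all $\omega$ and $1\le n\le\ell$. These powers span $E$, so $\Lambda=0$.

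A convex cone that lies in no closed half-space is the whole space. Hence the $[\phi_\omega]$ and $[\psi_\omega]$ with rational $\omega$ generate $E$ as a convex cone. Finitely many of them suffice, because it is enough to generate a basis and its negative.

Multiply the corresponding rational vectors $G=\omega/|\omega|^2$ by a common denominator. This only dilates the variable $z$, which is an automorphism of $E$. Also $\phi_{-\omega}=\phi_\omega$ and $\psi_{-\omega}=\psi_\omega$. We thus obtain a set $\mathcal G$ as in Section 5.1 for which the linear map $\Phi w=[F_w]$ sends the nonnegative weights onto $E$. We fix this set.

Choose a basis $(y_i)$ of $E$ and weights $w_i^\pm\ge0$ with $\Phi w_i^\pm=\pm y_i$. Define
$$w_+\Big(\sum c_iy_i\Big)=\sum\big(c_i^+w_i^++c_i^-w_i^-\big),\qquad
w(y)=\mathbf 1+w_+(y-\Phi\mathbf 1),$$
where $c_i^\pm$ are the positive and negative parts of $c_i$. Then $w$ is continuous, all its entries are at least 1, and $\Phi w(y)=y$.

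### 5.3 Matching the law of a pair

We now cancel the full nonlinear response. Use the weights $w(y)$ with $y$ in the unit ball of $E$. Since $A$ is odd, $[\log m_T]$ belongs to $E$. By Lemma 2 and Cauchy's estimates,
$$\frac2{T\epsilon^2}[\log m_T]=y+e(y),\qquad|e(y)|\le C(\epsilon+1/T).$$
The map $e$ is continuous, because the moments of a step depend continuously on the drift, by the argument of Section 3.2. For $\epsilon\le\epsilon_0$ and $\kappa\ge\kappa_0$, the map $-e$ sends the unit ball into itself. Brouwer's theorem gives a point $y$ with
$$[\log m_T]=0,\qquad|y|\le C(\epsilon+1/T).\tag{13}$$
For this drift, all cumulants of $\xi_1$ up to order $2\ell+1$ are exactly those of noisy Brownian motion.

The function $\log m_T$ is bounded by $CT$ on $|z|\le1/4$ and vanishes to order $2\ell+2$ at $0$. The Schwarz lemma gives
$$|\log m(p)|\le C\kappa^{-2\ell}|p|^{2\ell+2},\qquad|p|\le\kappa/4 .$$

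Let $f$ and $f_0$ be the densities of $\xi_1$ with and without the drift. Their Fourier transforms differ by $e^{-(\Delta+\sigma^2)|q|^2}(m(iq)-1)$. For $|q|\le\kappa^{1/2}$, the previous bound gives $|m(iq)-1|\le C\kappa^{-2\ell}|q|^{2\ell+2}$. For larger $|q|$, both transforms are at most $e^{-\sigma^2|q|^2}$ in modulus, because of the noise. Fourier inversion gives
$$\|f-f_0\|_\infty\le C\kappa^{-2\ell}.$$
Integrate this bound over the disc of radius $\kappa^{\ell/2}$. Outside the disc, use Markov's inequality, as $f$ and $f_0$ have the same second moment. We get $\int|f-f_0|\le C\kappa^{-\ell}$. With (9),
$$\mathrm{TV}\big(\mathrm{Law}_a(Y_0,\xi_1),\mathrm{Law}_0(Y_0,\xi_1)\big)\le C\kappa^{-\ell}.\tag{14}$$

### 5.4 What a third point reveals

We compute the covariance of successive steps for the same drift. In the rescaled variables, (2) gives
$$\kappa^2M_{11}=\epsilon\int_0^T\!\!\int_0^T\langle j,P_{t+t'}A\rangle\,dt\,dt',$$
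where $j$ and $P_t$ now refer to the drift $\epsilon A$. The field $j$ has mean zero and equals $\epsilon(I-2\Pi)A+O(\epsilon^2)$ in $L^2$. Appendix B shows that $P_tA-e^{t\nabla^2}A$, minus its mean, has norm at most $C\epsilon e^{-t/2}$. Therefore
$$\kappa^2M_{11}=\frac{\epsilon^2}2\Big(\sum_{G\in\mathcal G}\frac{\beta_G-\alpha_G}{|G|^4}+O(\epsilon+1/T)\Big).$$
On the other hand, (13) gives
$$32\sum_{G\in\mathcal G}\frac{3\alpha_G-\beta_G}{|G|^4}=(\nabla_z^2)^2F_w(0)=O(\epsilon+1/T).$$
The pair thus forces the eddies to weigh three times as much as the wells in these sums, while $M_{11}=0$ would require equal weights. Since $\alpha_G\ge1$, we get $M_{11}\ge c\epsilon^2\kappa^{-2}$, after decreasing $\epsilon_0$ and increasing $\kappa_0$.

Each step has the same fourth moments as without drift, so $\xi_1\cdot\xi_2$ has bounded variance and (T1) applies. If the eddies are removed, Proposition 1 applies to the potential (11).

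Finally, take $\epsilon=c\kappa^{-s-1}$. Then $a\in\mathcal F$ and $\|a\|\ge c'\kappa^{-s}$. With $\kappa=\lceil C'N^{1/\ell}\rceil$, (14) and (T2) give $r_2(N,\mathcal F)\ge cN^{-s/\ell}$, and $\ell$ is arbitrary. We have proved the following.

**Theorem 2.** *Consider the model of Section 2.1 with $d\ge2$, and let $\ell\ge2$. There are $\epsilon_0,\kappa_0,c,C>0$, depending on $\ell$, with the following property. For every $0<\epsilon\le\epsilon_0$ and every integer $\kappa\ge\kappa_0$, there is a smooth drift $a=-\nabla U+h$ of period $2\pi/\kappa$, with*
$$\operatorname{div}h=0,\qquad\textstyle\int U=0,\qquad c\epsilon\le\|U\|\le\|U\|_\infty\le C\epsilon,$$
*such that:*

1. *the law of a noisy pair is within $C\kappa^{-\ell}$ of the Brownian one in total variation, so detection needs at least $c\kappa^\ell$ independent pairs;*
2. *$C\epsilon^{-4}\kappa^4$ independent trajectories of three points suffice for detection;*
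3. *if $h$ is removed, $C\epsilon^{-4}$ independent pairs suffice.*

*Moreover, for $s>4+d/2$ and every $\gamma>0$, we have $r_2(N,\mathcal F)\ge c_\gamma N^{-\gamma}$.*

## 6 Discussion and conclusion

Although the noise damps each small-scale mode exponentially, smooth drifts can be detected at a polynomial rate. For gradient drifts, the spatial average of the second moment studied in [1] is already optimal in rate, when the true diffusion coefficient is known. For general drifts in dimension at least two, pairs are not enough. The optimal rate is reached by adding the fourth moment of a step and the covariance of two successive steps to the first moment.

The hidden wells do collect particles: by (1), their stationary density is $1-U+O(\epsilon^2)$ in $L^2$. Their depth can be kept fixed as the spacing shrinks. The admissible depth $\epsilon_0$ depends on $\ell$, however, and we have not shown that it can be large.

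The lower bound for pairs concerns independent pairs. For pairs cut from longer trajectories, it says that the mean of any function of a pair bounded by 1 changes by $O(\kappa^{-\ell})$. A procedure that uses the links between pairs can do better, as Theorem 2 shows.

These results concern detection, not reconstruction of the drift. We have not determined the exact two-point threshold, beyond showing that it is not polynomial. Unknown diffusion coefficient or noise level, and motion blur, are not treated.

## Appendix A: Proof of Lemma 1

We work on functions of period $2\pi/\kappa$, a space preserved by $S$ and $S_0$. The operator $S_0(t,t')$ multiplies the mode $G$ by the exponential in (3). A nonzero mode has $|G|\ge\kappa\ge4|p|$, so this multiplier has modulus at most $e^{-|G|^2(t'-t)/2}$. In operator norm on $L^2$,
$$\|S_0(t,t')\|\le1,\qquad\|\nabla S_0(t,t')\|\le(t'-t)^{-1/2}.$$
Duhamel's formula reads
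$$S(t,t')-S_0(t,t')=\int_t^{t'}S(t,r)\;a\cdot(\nabla+p(r))\,S_0(r,t')\,dr .$$
Let $B$ be the supremum of $\|S(t,t')\|$ over $0\le t\le t'\le t_*$, which is finite. Then
$$\|S-S_0\|\le CB(1+|p|)\|a\|_\infty .$$
For $c_0$ small this gives $B\le2$, and so $\|S-S_0\|\le C(1+|p|)\|a\|_\infty$. The case $p=0$ is the stated bound on $P_t$.

By (1) and Poincaré's inequality,
$$\|\rho-1\|\le\|\nabla\rho\|\le\|\rho a\|\le\|a\|+\|a\|_\infty\|\rho-1\| .$$
Taking $c_0\le1/2$, we get $\|\rho-1\|\le2\|a\|$. Since $I-2\Pi$ is an isometry,
$$\|j-(I-2\Pi)a\|=\|(\rho-1)a\|\le2\|a\|_\infty\|a\| .$$
Inserting the bounds on $S-S_0$ and on $j$ into (2) proves the lemma. ∎

## Appendix B: Expansions that are uniform in time

**Proof of Lemma 2.** We allow $\epsilon$ to be complex, with $|\epsilon|\le\epsilon_1$ small. Define $\rho$ by $\nabla\rho=\epsilon\Pi(\rho A)$ and $\int\rho=1$. A Neumann series shows that $\rho$ is holomorphic in $\epsilon$ and that $\|\rho-1\|\le1/2$.

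Let $u(t)=e^{tL_z}1$ for the drift $\epsilon A$, with $|z|\le1/4$. It is holomorphic in $(z,\epsilon)$ by the Duhamel series. Write $u=u_0+u_1$ with $u_0=\int u$. Then
$$u_0'=\epsilon\int(z\cdot A-\operatorname{div}A)\,u,\qquad\text{so}\qquad|u_0'|\le C|\epsilon|\,\|u\| .$$
Using $\|u_1\|\le\|\nabla u\|$, we also have, for $\epsilon_1$ small,
$$\frac12\frac d{dt}\|u_1\|^2
\le-\|\nabla u\|^2+\frac12\|\nabla u\|\|u_1\|+C|\epsilon|\big(\|\nabla u\|+\|u\|\big)\|u_1\|
\le-\frac14\|u_1\|^2+C|\epsilon||u_0|\|u_1\| .$$

Initially $\|u_1\|=0<|u_0|$. As long as $\|u_1\|\le|u_0|$, we have $|u_0'|\le C|\epsilon||u_0|$, so $u_0$ does not vanish. At a first time of equality, the derivative of $\|u_1\|^2-|u_0|^2$ would be at most $(-\frac12+C|\epsilon|)|u_0|^2<0$. This is impossible, so $\|u_1\|<|u_0|$ for all times.

Since $m_T=\langle\rho,u(T)\rangle$, the formula
$$\log m_T=\int_0^T\frac{u_0'}{u_0}\,dt+\log\Big(1+\frac{\langle\rho-1,u_1(T)\rangle}{u_0(T)}\Big)$$
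defines a logarithm that is holomorphic in $(z,\epsilon)$. It vanishes when $z=0$ or $\epsilon=0$, and it is bounded by $CT$ for $T\ge1$.

For fixed $T$, Lemma 1 and $J=0$ show that its Taylor series in $\epsilon$ begins with the quadratic term $Q_T$. Cauchy's estimate in $\epsilon$ then gives
$$|\log m_T-Q_T|\le CT|\epsilon|^3\qquad\text{for }|\epsilon|\le\epsilon_1/2,$$
with $C$ independent of $T$. Together with $Q_T=\frac12\epsilon^2(TF_w+O(1))$, this proves the lemma. ∎

**The bound used in Section 5.4.** Take $z=0$ and $\epsilon$ real and small. For any solution of $u'=L_0u$, the same energy computation gives
$$\frac12\frac d{dt}\|u_1\|^2\le-(1-C\epsilon)\|\nabla u\|^2\le-\frac12\|u_1\|^2 .$$
So $P_t$ contracts $L^2$ modulo constants by the factor $e^{-t/2}$. Moreover $\|\nabla e^{r\nabla^2}A\|\le Ce^{-r}$. The formula
$$P_tA-e^{t\nabla^2}A=\epsilon\int_0^tP_{t-r}\,(A\cdot\nabla)e^{r\nabla^2}A\,dr$$
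then gives the bound $C\epsilon e^{-t/2}$ modulo constants.
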